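# Stable Presentations of Algebraic Datatypes in Lazy Functional Logic Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

In the logic ACRWL of Arenas-Sánchez and Rodríguez-Artalejo, lazy functions are defined over data constructors that obey finitely many strongly regular equations. We ask whether the meaning of a program is determined by the theory of these equations. It is not: adding an equation that already follows from the axioms can make a failing goal succeed. We call a presentation *stable* when this never happens, and we characterize stability in terms of proofs and in terms of the approximation ordering. We then determine which datatypes of concatenation lists, subject to finitely many regular monoid identities, have a finite stable presentation. One exists exactly when no identity copies a variable, or the identities are equivalent to a member of one of three explicit series. In particular, idempotent lists have none. In contrast, if types are disregarded, every finite strongly regular presentation has a finite stable conservative extension with hidden constructors.

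## 1 Introduction

A lazy language evaluates an argument only as far as pattern matching requires. The rewriting logic CRWL (González-Moreno et al., 1999) describes this behaviour by means of *partial data terms*, in which $\bot$ marks the unevaluated parts. Its extension ACRWL (Arenas-Sánchez and Rodríguez-Artalejo, 2001) lets the programmer impose equations on the constructors, so that sets, multisets and other collections become datatypes.

Equations cannot be applied freely to partial terms. Two occurrences of $\bot$ may stand for different values, and the law $\{x,x\mid zs\}\approx\{x\mid zs\}$ must not merge them. ACRWL therefore requires a variable that is repeated in the side being rewritten to stand for a total term. This restriction applies to the axioms as they are written. Does the meaning of a program nevertheless depend only on their equational theory? If not, can the axioms be chosen so that nothing is lost?

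Consider two specifications of sets:

$$
\begin{array}{lll}
\mathcal S: & \{x,y\mid zs\}\approx\{y,x\mid zs\} & \{x,x\mid zs\}\approx\{x\mid zs\}\\
\mathcal S': & \{x,y\mid zs\}\approx\{y,x,x\mid zs\} & \{x,x\mid zs\}\approx\{x\mid zs\}
\end{array}
$$

They have the same consequences. Now take free constructors $A,B$ and the rules

$$\mathit{om}\to\mathit{om},\qquad f(\{B(u),A(v)\})\to\mathit{True}.$$

The goal $f(\{A(\mathit{om}),B(\mathit{om})\})==\mathit{True}$ succeeds with $\mathcal S$ and fails with $\mathcal S'$. To exchange two elements, $\mathcal S'$ copies one of them and then merges the copies, and the merge needs a value for $\mathit{om}$. Adding the redundant commutation law to $\mathcal S'$ thus changes the program's meaning.

So the first question has a negative answer, and the second one is the subject of this paper. By a *presentation* we always mean a finite set of strongly regular equations, which is the setting of the main results on ACRWL. A presentation is *stable* if adding consequences to it never changes what a program derives. We obtain three results.

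First, a presentation is stable if and only if each consequence has a proof that never merges copies of a variable occurring once in its left-hand side. Equivalently, a partial term matches a pattern whenever all its total completions do (Theorem 3.6). The usual axioms for sets and multisets are stable.

Second, we classify the datatypes obtained from concatenation lists by finitely many regular monoid identities (Theorem 5.2). If no identity copies a variable, all presentations are stable. Otherwise a stable presentation exists for just three series of datatypes. They record the elements and their multiplicities modulo some $p\ge1$, together with no order, the order of first occurrences, or the order of last occurrences. In all other cases, including the law $xx=x$, every presentation omits a consequence that some program can observe.

Third, the obstruction disappears if new constructors are allowed and types are disregarded. Every presentation has a stable conservative extension (Theorem 6.1).

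We know of no earlier study of stability, but several lines of work are close to it. Laws on lazy constructors appeared in Miranda, as oriented normalization rules (Thompson, 1986). The special role of repeated variables is classical for algebras of subsets (Gautam, 1957; Grätzer and Lakser, 1988) and for null values (Imieliński and Lipski, 1984). From there comes the device of giving each unknown occurrence its own variable. The finite basis problem for semirings of subsets of finite groups has recently been settled (Gao et al., 2026; Shao and Gao, 2026). Those results concern identities with union in particular finite algebras, whereas ours concern a restricted form of deduction in an entire variety.

For idempotent semigroups, Siekmann and Szabó (1982) gave a canonical conditional rewrite system, and Baader (1990) determined which varieties have finite canonical term or word rewriting systems. Stability asks for neither termination nor normal forms, and our classification does not assume idempotence. It is also known that duplication of factors need not generate the whole class of a word modulo idempotence (Wang, 2000; Leupold, 2007). The proof of Theorem 5.2 shows that no finite stock of further valid copying rules closes this gap for all words. It belongs to the syntactic tradition of nonfinite basis proofs (Perkins, 1969).

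Hidden operations are a familiar way of obtaining finite specifications (Bergstra and Tucker, 1995). Our construction uses the finite axiomatization of abstraction due to Curry and, for the $\lambda I$-calculus, to Rosser (1935); see Barendregt (1984). It also uses the interpretation of that calculus by strict functions (Jacobs, 1993).

Section 2 recalls the part of ACRWL that we need. Section 3 characterizes stability, and Section 4 gives sufficient conditions for it. Lists are classified in Section 5, hidden constructors are treated in Section 6, and Section 7 concludes. Four auxiliary proofs are collected in an Appendix.

## 2 Terms, Equations and Programs

The definitions in this section come from Arenas-Sánchez and Rodríguez-Artalejo (2001, Sections 2–4). Their calculi do not check types, and we mention types only where we claim that something is well-typed.

We fix countably many variables and infinitely many constructors of each arity. *Total terms* are built from variables and constructors. *Partial terms* may also contain $\bot$. A variable is *repeated* in $t$ if it occurs there more than once, and $t$ is *linear* if it has no repeated variable. We write $\mathit{lin}(t)$ for the set of variables occurring exactly once in $t$.

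We write $s\ge t$ if $t$ results from $s$ by replacing some subterms by $\bot$. The total term $t^\circ$ results from $t$ by replacing each occurrence of $\bot$ by a different fresh variable.

**Definition 2.1 (Presentations).** An equation $l\approx r$ between total terms is *regular* if its sides have the same variables, and *strongly regular* if moreover neither side is a variable. A *presentation* is a finite set of nontrivial strongly regular equations. □

Axioms are read in both directions. A *step* with a set $\mathcal C$ of equations replaces a subterm $l\theta$ of a total term by $r\theta$, where $l\approx r$ is in $\mathcal C$. A *proof* is a sequence of steps. If one leads from $s$ to $t$, we write $s=_{\mathcal C}t$ and call $s\approx t$ a *consequence* of $\mathcal C$. Presentations are *equivalent* if they have the same consequences.

If $\mathcal C$ is regular, all the terms in a proof have the same variables, and their constructors occur in $\mathcal C$ or in the first term. If $\mathcal C$ is a presentation, no step applies to a variable. Hence adding a nontrivial consequence to a presentation gives an equivalent presentation.

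**Definition 2.2 (Approximation ordering).** A substitution $\sigma$ of partial terms for variables is *safe* for $l$ if $x\sigma$ is total for each $x$ repeated in $l$. The relation $\sqsupseteq_{\mathcal C}$ is the least preorder on partial terms that is compatible with the constructors and satisfies:

- $t\sqsupseteq_{\mathcal C}\bot$ for every $t$;
- $l\sigma\sqsupseteq_{\mathcal C}r\sigma$ whenever $l\approx r$ is in $\mathcal C$ and $\sigma$ is safe for $l$. □

*Expressions* are partial terms that may also contain defined function symbols. A *defining rule* has the form $f(t_1,\dots,t_n)\to e\Leftarrow C$. Here $(t_1,\dots,t_n)$ is a linear tuple of total terms and $C$ is a finite, possibly empty, list of statements $a==b$.

**Definition 2.3 (Programs and derivability).** A *program* consists of a presentation $\mathcal C$ and a finite set $\mathcal R$ of defining rules. The statements it derives are generated as follows.

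- The relation $\to$ is reflexive, transitive and compatible with all symbols, and $e\to\bot$ always holds.
- $l\sigma\to r\sigma$ holds for $l\approx r$ in $\mathcal C$ and $\sigma$ safe for $l$.
- An instance of a defining rule by partial terms holds if its conditions hold.
- $e==e'$ holds if $e\to t$ and $e'\to t$ for some total term $t$. □

In particular $s\sqsupseteq_{\mathcal C}t$ implies $s\to t$. Presentations with the same ordering therefore give every $\mathcal R$ the same meaning. Conversely, programs can observe the ordering. The next lemma is proved in the Appendix.

**Lemma 2.4 (Test programs).** Let $s,t$ be partial terms without variables, and let $\mathit{True}$ be a constant not occurring in the presentation $\mathcal C$. Let $s'$ result from $s$ by writing $\mathit{om}$ for $\bot$. The program with axioms $\mathcal C$ and rules $\mathit{om}\to\mathit{om}$ and $\mathit{test}(t^\circ)\to\mathit{True}$ derives $\mathit{test}(s')==\mathit{True}$ if and only if $s\sqsupseteq_{\mathcal C}t$. □

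## 3 Stability

**Definition 3.1 (Stable presentations).** A presentation $\mathcal C$ is *stable* if, for every equivalent presentation $\mathcal C'\supseteq\mathcal C$ and every $\mathcal R$, the programs $(\mathcal C,\mathcal R)$ and $(\mathcal C',\mathcal R)$ derive the same statements. □

To study this notion, we let a set $X$ of variables play the part of unevaluated expressions.

**Definition 3.2 (Safe proofs).** A step replacing $l\theta$ by $r\theta$ is *$X$-safe* if $x\theta$ contains no variable of $X$ whenever $x$ is repeated in $l$. We write $s\leadsto_X t$ if a sequence of $X$-safe steps leads from $s$ to $t$. For $X=\mathit{lin}(s)$, such a sequence is a *safe proof* of $s\approx t$. □

This notion is not symmetric in $s$ and $t$. A step whose side $l$ is linear is always $X$-safe, and $X$-safety is preserved by placing a step in a context. With regular axioms, a safe proof of $s\approx t$ is $X$-safe for every $X$ containing no variable repeated in $s$.

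Let $\bot_X$ be the substitution that sends the variables of $X$ to $\bot$. The next lemma, proved in the Appendix, connects safe steps with approximation.

**Lemma 3.3 (Lifting lemma).** Let $\mathcal C$ be a presentation, $s$ a total term and $t$ a partial term. Then $s\bot_X\sqsupseteq_{\mathcal C}t$ if and only if $s\leadsto_X u$ for some $u$ with $u\bot_X\ge t$. □

**Example 3.4.** Let $X=\{u,v\}$ and start from $\{A(u),B(v)\}$ with the axioms $\mathcal S'$. The longer side of each axiom repeats an element, and every element contains a variable of $X$. Thus each $X$-safe step increases the number of listed elements. By Lemma 3.3,

$$\{A(\bot),B(\bot)\}\not\sqsupseteq_{\mathcal S'}\{B(\bot),A(\bot)\}.$$

By Lemma 2.4, the goal in the Introduction fails with $\mathcal S'$. ■

Define the *limit ordering* $\sqsupseteq^*_{\mathcal C}$ as the union of the orderings $\sqsupseteq_{\mathcal C'}$ over all presentations $\mathcal C'$ equivalent to $\mathcal C$. It has two direct descriptions.

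**Proposition 3.5 (Limit ordering).** For a presentation $\mathcal C$ and partial terms $s,t$, the following are equivalent:

(a) $s\sqsupseteq^*_{\mathcal C}t$;

(b) for every total $v$, if $v\sqsupseteq_{\mathcal C}s$ then $v\sqsupseteq_{\mathcal C}t$;

(c) $s^\circ=_{\mathcal C}u$ for some total $u\ge t$. □

*Proof.* By Lemma 3.3 with $X=\emptyset$, a total $v$ satisfies $v\sqsupseteq_{\mathcal C}t$ exactly when $v=_{\mathcal C}u\ge t$ for some $u$. This condition is the same for equivalent presentations. Hence (a) implies (b), by transitivity. Taking $v=s^\circ$ in (b) gives (c).

Assume (c), and let $X$ consist of the fresh variables of $s^\circ$, which do not occur in $t$. Form $\mathcal C'$ by adding $s^\circ\approx u$ to $\mathcal C$, unless this equation is trivial. Since $\bot_X$ is safe for $s^\circ$, we have $s\sqsupseteq_{\mathcal C'}u\bot_X\ge t$. □

**Theorem 3.6 (Characterization of stability).** For a presentation $\mathcal C$, the following are equivalent:

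(a) $\mathcal C$ is stable;

(b) every consequence of $\mathcal C$ has a safe proof from $\mathcal C$;

(c) $\sqsupseteq_{\mathcal C}$ and $\sqsupseteq^*_{\mathcal C}$ coincide. □

*Proof.* (a) ⇒ (b). Let $l\approx r$ be a nontrivial consequence, $X=\mathit{lin}(l)$ and $\mathcal C'=\mathcal C\cup\{l\approx r\}$. Using distinct new constructors $T_x$, put $x\theta=T_x(x)$ for $x\in X$, and let $x\theta$ be the constant $T_x$ for the other variables of $l$. Then

$$l\theta\bot_X\sqsupseteq_{\mathcal C'}r\theta\bot_X .$$

These terms have no variables. By stability and Lemma 2.4, the same inequality holds for $\mathcal C$. Lemma 3.3 gives $l\theta\leadsto_X u$ with $u\bot_X\ge r\theta\bot_X$. So $u$ agrees with $r\theta$, except possibly in the arguments of the $T_x$.

No step can take place inside $T_x(x)$, and the axioms do not mention $T_x$. Therefore every unary $T_x$ in this proof has argument $x$, and $u=r\theta$. Replacing each $x\theta$ by $x$ throughout gives a safe proof of $l\approx r$.

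(b) ⇒ (c). Let $s^\circ=_{\mathcal C}u\ge t$, and let $X$ consist of the fresh variables of $s^\circ$. By (b), $s^\circ\leadsto_X u$. Since $u\bot_X\ge t$, Lemma 3.3 gives $s\sqsupseteq_{\mathcal C}t$.

(c) ⇒ (a). For an equivalent $\mathcal C'\supseteq\mathcal C$, the ordering $\sqsupseteq_{\mathcal C'}$ lies between $\sqsupseteq_{\mathcal C}$ and $\sqsupseteq^*_{\mathcal C}$. So the two presentations have the same ordering. □

It follows that all stable presentations of one theory give a program the same meaning.

## 4 Some Stable Presentations

Call a regular equation $l\approx r$ *non-copying* if $\mathit{lin}(l)=\mathit{lin}(r)$. Associativity and the commutation law for multisets are examples.

**Proposition 4.1 (Non-copying axioms).** If all axioms of a presentation $\mathcal C$ are non-copying, every presentation equivalent to $\mathcal C$ is stable. □

*Proof.* Suppose that $y$ occurs exactly once in a term, and that a step replaces $l\theta$ by $r\theta$ in it. Then $y$ cannot occur in $x\theta$ for an $x$ repeated in $l$. Since the axiom is non-copying, $y$ occurs exactly once after the step. Thus every proof is safe, and every consequence is non-copying. The latter fact shows that the argument also applies to every equivalent presentation. □

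The next two results allow us to treat one layer of constructors at a time. Their proofs, in the Appendix, use the standard decomposition of terms for disjoint theories (Baader and Nipkow, 1998, Chapter 9).

**Lemma 4.2 (Replacement lemma).** Let $l_0\approx r_0$ have a safe proof from a presentation $\mathcal C$. Obtain $l,r$ from $l_0,r_0$ by replacing each variable occurrence by a term, so that the terms used for the same variable are equal modulo $\mathcal C$. Suppose that $a\approx b$ has a safe proof whenever $a$ is used in $l$ and $b$ is used in $r$ for the same variable. Then $l\approx r$ has a safe proof. □

**Proposition 4.3 (Modularity).** Let $\Sigma_1,\dots,\Sigma_m$ be pairwise disjoint sets of constructors, and let $\mathcal C_i$ be a presentation over $\Sigma_i$. Suppose that every consequence of $\mathcal C_i$ over $\Sigma_i$ has a safe proof from $\mathcal C_i$. Then $\mathcal C_1\cup\dots\cup\mathcal C_m$ is stable. □

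**Proposition 4.4 (Sets).** The presentation $\mathcal S$ is stable. □

*Proof.* By Proposition 4.3 we need only consider consequences $l\approx r$ over $\{\cdot\mid\cdot\}$. We use induction on the size of $l=\{a_1,\dots,a_m\mid z\}$. Each step preserves the variable $z$ and the set of classes of the elements modulo $\mathcal S$. Hence $r=\{b_1,\dots,b_k\mid z\}$ has the same set of classes.

Name these classes by fresh variables, obtaining $l_0\approx r_0$. This equation has a safe proof: permute, merge the names repeated in $l_0$, make the copies required by $r_0$, and permute again. Lemma 4.2 and the induction hypothesis finish the proof. □

Thus any combination of free datatypes with the usual sets and multisets is stable.

## 5 Lists Modulo Identities

### 5.1 The classification

Concatenation lists have the constructors $[\,]$, $[\cdot]$ and $\otimes$. The unit law $x\otimes[\,]\approx x$ is not strongly regular, so we use the following presentation $\mathcal L$:

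$$
\begin{array}{c}
(x\otimes y)\otimes z\approx x\otimes(y\otimes z),\qquad [\,]\otimes x\approx x\otimes[\,],\\[2pt]
(x\otimes y)\otimes[\,]\approx x\otimes y,\qquad [x]\otimes[\,]\approx[x],\qquad [\,]\otimes[\,]\approx[\,].
\end{array}
$$

All sides are linear, so $\mathcal L$-steps are $X$-safe for every $X$.

For a sequence of terms, put $\langle t_1\cdots t_n\rangle=t_1\otimes(\cdots\otimes(t_n\otimes[\,]))$. The *atoms* of a term are its maximal subterms whose root is neither $\otimes$ nor $[\,]$, read from left to right. If the root of $t$ is a list constructor and its atoms are $t_1,\dots,t_n$, then

$$t=_{\mathcal L}\langle t_1\cdots t_n\rangle. \tag{1}$$

Indeed, we may append $[\,]$, reassociate, move all empty lists to the right and merge them.

A *monoid identity* $u=v$ is a pair of words over the variables. The terms *regular*, *linear*, *repeated* and *non-copying* carry over to words. We write $E\vdash u=v$ for consequence in the equational theory of monoids. Variables may be replaced by the empty word, so deleting variables from a consequence gives a consequence.

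**Definition 5.1 (List datatypes).** For a finite set $E$ of nontrivial regular monoid identities, $\mathcal L(E)$ consists of $\mathcal L$ and the equations $\langle u\rangle\approx\langle v\rangle$ for $u=v$ in $E$. □

This presentation is well-typed for polymorphic lists. By (1), an application $\alpha\psi(u)\beta\to\alpha\psi(v)\beta$ of an identity to a word can be simulated on lists. The simulation uses $\mathcal L$-steps and one step with $\langle u\rangle\approx\langle v\rangle$ under the substitution $x\mapsto\langle\psi(x)\rangle$. In particular, equivalent sets of identities give equivalent presentations.

For $p\ge1$, define:

$$
\begin{array}{ll}
\mathit{Com}_p: & xy=yx,\quad x=x^{p+1};\\
\mathit{First}_p: & x\,y_1y_2\cdots y_p=x\,y_1x\,y_2x\cdots y_px;\\
\mathit{Last}_p: & y_p\cdots y_2y_1\,x=xy_p\cdots xy_2\,xy_1\,x.
\end{array}
$$

For $p=1$ these describe sets, lists in which only first occurrences count, and lists in which only last occurrences count.

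**Theorem 5.2 (Classification of list datatypes).** Let $E$ be a finite set of nontrivial regular monoid identities.

(a) If all identities in $E$ are non-copying, every presentation equivalent to $\mathcal L(E)$ is stable.

(b) If $E$ is equivalent to one of the sets $E'=\mathit{Com}_p$, $\mathit{First}_p$ or $\mathit{Last}_p$, then $\mathcal L(E')$ is a stable presentation equivalent to $\mathcal L(E)$.

(c) In every other case, no presentation equivalent to $\mathcal L(E)$ is stable. □

Part (a) is a case of Proposition 4.1. The next two subsections prove the other parts.

**Example 5.3 (Idempotent lists).** Let $E=\{xx=x\}$. Then

$$abc=ababc=ababcbabc=abcbabc.$$

The last step merges two copies of $ab$. In a safe proof from $\mathcal L(E)$ starting at $\langle abc\rangle$, the word can change only by duplication of a factor. Since $abcbabc$ has no square factor, it is never reached. This pair of words is familiar from the study of duplication (Leupold, 2007).

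We could add this one equation as an axiom, but no finite number of additions suffices. Indeed, $E$ preserves the first and last letters of a word, while $\mathit{Com}_p$, $\mathit{First}_p$ and $\mathit{Last}_p$ do not. So Theorem 5.2(c) applies. ■

### 5.2 The three stable series

The identity $\mathit{First}_p$ allows us to insert $p$ copies of a letter at arbitrary places to the right of one of its occurrences. Such an insertion starts from the linear side of the identity. In the other direction, it deletes any $p$ occurrences of a letter other than the first. The only repeated variable then stands for that letter.

**Lemma 5.4 (Transforming words).** Let $u,v$ have the same letters, with the same numbers of occurrences modulo $p$.

(a) If their first occurrences come in the same order, these insertions and deletions transform $u$ into $v$ without ever deleting a letter that occurs once in $u$.

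(b) Whatever the order, the same can be done with $\mathit{Com}_p$, using exchanges of adjacent letters and replacements between $a$ and $a^{p+1}$ for letters $a$. □

*Proof.* For (a), write $u=a_1u_1\cdots a_nu_n$ and $v=a_1v_1\cdots a_nv_n$, displaying the first occurrences. We insert the letters of $v_i$ after $u_i$, for every $i$.

If a letter occurs once in $u$, its total number of occurrences in the $v_i$ is divisible by $p$, and we insert them in groups of $p$. For any other letter, we insert each required occurrence together with $p-1$ extra copies at the right end. The result has the form

$$a_1u_1v_1\cdots a_nu_nv_n\,g .$$

Suppose that a letter occurs $k\ge2$ times in $u$ and $k'$ times in $v$. It occurs $(k-1)+(p-1)(k'-1)$ times in $u_1\cdots u_ng$, and this is a multiple of $p$. Deleting these occurrences for each such letter leaves $v$.

For (b), sort $u$, raise or lower each exponent directly to the one required by $v$, and permute. An exponent equal to $1$ is never lowered. □

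*Proof of Theorem 5.2(b).* Put $\mathcal C=\mathcal L(E')$. By Proposition 4.3 it suffices to treat a nontrivial consequence $l\approx r$ over the list constructors. We use induction on the size of $l$.

The atoms are variables or singletons. Give them names, assigning the same name to $[t]$ and $[t']$ exactly when $t=_{\mathcal C}t'$, and a separate name to each variable. A step either leaves the word of names unchanged or applies an identity of $E'$ to it. So the words of names $u,v$ of $l,r$ satisfy $E'\vdash u=v$.

Applications of $E'$ preserve the letters and their numbers of occurrences modulo $p$. Those of $\mathit{First}_p$ also preserve the order of first occurrences, and those of $\mathit{Last}_p$ the order of last occurrences. Lemma 5.4, or its mirror image, therefore yields a safe proof of $\langle u\rangle\approx\langle v\rangle$.

Now put the atoms back by Lemma 4.2. Its hypothesis holds by induction, applied to the elements of the singletons. Finally use (1) at both ends. □

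### 5.3 All remaining datatypes

Assume that some identity in $E$ copies a variable, and that $\mathcal C$ is a stable presentation equivalent to $\mathcal L(E)$. We must show that $E$ is equivalent to a member of one of the three series.

Deleting the other variables from the copying identity gives $x=x^k$ with $k\ge2$. Let $p\ge1$ be least with $E\vdash x=x^{p+1}$. Modulo $E$, the positive powers of $x$ form a cyclic group of order $p$. Consequently:

$$\text{every consequence of }E\text{ preserves numbers of occurrences modulo }p. \tag{2}$$

If $E\vdash xy=yx$, then (2) and Lemma 5.4(b) show that $E$ is equivalent to $\mathit{Com}_p$. For the rest of this subsection we assume $E\nvdash xy=yx$. Two linear words that are equal modulo $E$ are then identical. Otherwise we could delete all but two variables that appear in opposite orders.

The next lemma is the only place where stability is used.

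**Lemma 5.5 (Last copying step).** There is a number $K$ with the following property. Suppose that $E\vdash s=w$, where $s$ is linear and $w$ is not. Then there are words $\ell,\rho$ and a substitution $\varphi$ of nonempty words for variables such that

- $E\vdash\ell=\rho$, where $\ell$ is linear and $\rho$ is not;
- $\rho$ has length at most $K$, and $\varphi(\rho)=w$. □

*Proof.* Let $\mathit{word}(t)$ be the sequence of variable occurrences in a term $t$. A step with $\mathcal L(E)$ leaves this word unchanged or applies an identity of $E$ to it. Hence $E\vdash\mathit{word}(l)=\mathit{word}(r)$ for every axiom $l\approx r$ of $\mathcal C$. Let $K$ be two more than the greatest length of these words.

For a word $v=x_1\cdots x_n$, put $\mathit{list}(v)=\langle[x_1]\cdots[x_n]\rangle$. Take a safe proof of $\mathit{list}(s)\approx\mathit{list}(w)$ from $\mathcal C$, and consider the last step that changes the word. Suppose that it replaces $l\theta$ by $r\theta$.

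Put $\varphi(x)=\mathit{word}(x\theta)$. Let $\varphi$ send two new variables $z_1,z_2$ to the parts of the word to the left and right of the replaced subterm. Obtain $\ell$ and $\rho$ from $z_1\mathit{word}(l)z_2$ and $z_1\mathit{word}(r)z_2$ by deleting the variables with empty image. Then $E\vdash\ell=\rho$ and $\varphi(\ell)\ne w=\varphi(\rho)$.

Every variable in the proof belongs to $\mathit{lin}(\mathit{list}(s))$. By safety, the variables repeated in $l$ have empty image, so $\ell$ is linear. Since $\rho\ne\ell$, the word $\rho$ is not linear. □

We say that an occurrence of $x$ in $\rho$ *covers* the corresponding factor $\varphi(x)$ of $w$. By (2), a repeated variable occurs at least $p+1$ times in $\rho$. Therefore:

$$\text{if }x\text{ is repeated in }\rho,\text{ each factor of }\varphi(x)\text{ occurs at least }p+1\text{ times in }w. \tag{3}$$

To find suitable words $w$, we use Clifford's theorem (Clifford, 1941; Howie, 1995, Chapter 4). It states that a semigroup which is a union of groups has a homomorphism onto a semilattice with completely simple fibres. Recall also that in a completely simple semigroup, $s$ and $st$ generate the same right ideal.

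**Lemma 5.6 (Absorption).** If every letter of $u$ occurs in $s$, then $E\vdash s=(su)^ps$. □

*Proof.* The monoid of words modulo $E$ is a union of groups, because it satisfies $x=x^{p+1}$. The element $e=(su)^p$ is idempotent, so $e=st$ with $t=u(su)^{2p-1}$. The words $s,t$ have the same letters and hence lie in the same completely simple fibre. Thus $s=et'$ for some $t'$, and $es=s$. □

*Proof of Theorem 5.2(c).* Put $n=K+2$ and $u=a_n\cdots a_1$, where $a_1,\dots,a_n,b,c$ are distinct letters. We proceed in three steps.

*Step 1: $E\vdash xyx^p=xy$ or $E\vdash x^pyx=yx$.*

Apply Lemma 5.5 to

$$s=b\,a_1\cdots a_n\,c,\qquad w=(su)^ps .$$

We claim that some unrepeated variable of $\rho$ lies between two occurrences of a repeated one. Suppose not. For each repeated $x$, the part of $w$ from the start of its first image to the end of its last image is then covered by repeated variables only. Call this part the *span* of $x$.

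Choose a repeated variable. Its span contains two occurrences of some letter. Any two occurrences of an $a_i$ in $w$ are separated by $b$ or $c$, so the span contains $b$ or $c$. Hence some repeated variable $x'$ has $b$ or $c$ in its image.

The span of $x'$ contains two occurrences of $b$ or two of $c$, and so contains a whole copy of $u$. As $n>K$, one variable occurrence covers two adjacent letters $a_{i+1}a_i$ of this copy. That variable is repeated. But $a_{i+1}a_i$ occurs only $p$ times in $w$, contrary to (3). This proves the claim.

Delete from $\ell=\rho$ all but the two variables given by the claim. We obtain $x^iyx^j=xy$ or $x^iyx^j=yx$, with $i,j\ge1$. In the first case,

$$xyx^p=x^iyx^{j+p}=x^iyx^j=xy.$$

The second case gives $x^pyx=yx$ in the same way.

The property in Lemma 5.5 is preserved when all words, including those of $E$, are reversed. So we may assume $E\vdash xyx^p=xy$ and prove that $E$ is equivalent to $\mathit{First}_p$. The other case then gives $\mathit{Last}_p$.

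*Step 2: $E\vdash\mathit{First}_p$.*

Now let $s=a_1\cdots a_n\,b$. By Step 1, $us=usu^p$ modulo $E$. The word $(su)^ps$ ends in $us$, so Lemma 5.6 gives

$$E\vdash s=(su)^ps=(su)^psu^p=su^p .$$

Apply Lemma 5.5 to $w=su^p$. Every factor of length two occurs at most $p$ times in $w$. By (3), each repeated variable of $\rho$ has a single letter as its image, and this letter is not $b$.

Choose a repeated variable $x$, with image $a_i$. It covers all $p+1$ occurrences of $a_i$. Between the first two lies $b$, which is covered by an unrepeated variable $y_1$. Between any two later consecutive occurrences lie $n-1>K$ letters. Some variable there has an image of length at least two, and is therefore unrepeated. Choose one in each of these gaps, and call them $y_2,\dots,y_p$.

Deleting all other variables gives

$$E\vdash \ell'=x\,y_1x\,y_2x\cdots y_px,$$

with $\ell'$ linear. Deleting $x$ shows that $y_1,\dots,y_p$ occur in this order in $\ell'$. If instead we keep only $x$ and $y_1$, the right side becomes $xy_1x^p$, which equals $xy_1$. So $x$ precedes $y_1$ in $\ell'$. Thus $\ell'=xy_1\cdots y_p$, and the identity is $\mathit{First}_p$.

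*Step 3: $\mathit{First}_p$ implies $E$.*

Let $v=v'$ belong to $E$. Suppose that the first occurrences of $x$ and $y$ come in opposite orders in its two sides. Delete all other variables, and multiply both sides on the right by powers of $x$ and $y$ that make the numbers of occurrences congruent to $1$ modulo $p$. This is possible by (2).

By Step 2 and Lemma 5.4(a), the resulting sides equal $xy$ and $yx$ modulo $E$. This contradicts $E\nvdash xy=yx$. So $v$ and $v'$ have the same order of first occurrences, and $\mathit{First}_p\vdash v=v'$ by (2) and Lemma 5.4(a). □

The proof used safe proofs only for the well-typed equations $\mathit{list}(s)\approx\mathit{list}(w)$. In case (c), every presentation therefore lacks a safe proof of one of them. The test rules from the proof of Theorem 3.6 detect this omission using ordinary lists with elements $T_x(\mathit{om})$. They are well-typed when the $T_x$ are constructors of one element type. Hence the negative result also holds when stability is required only for well-typed equations, programs and goals.

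## 6 Hidden Constructors

A proof cannot merge copies of a variable that does not occur in it. This suggests abstracting the unevaluated arguments, proving that the resulting functions are equal, and only then applying them. Finitely many combinators suffice to carry out this plan.

**Theorem 6.1 (Stable extensions).** From any presentation $\mathcal C$ one can compute a presentation $\mathcal C^+\supseteq\mathcal C$, not necessarily well-typed, that uses finitely many new *hidden* constructors and has the following properties.

(a) $\mathcal C^+$ is stable.

(b) For total terms without hidden constructors, $s=_{\mathcal C^+}t$ if and only if $s=_{\mathcal C}t$.

(c) For partial terms without hidden constructors, $s\sqsupseteq_{\mathcal C^+}t$ if and only if $s\sqsupseteq^*_{\mathcal C}t$. □

### 6.1 The construction

Let $\Sigma$ be the set of constructors occurring in $\mathcal C$. The hidden constructors are a binary application, constants $\mathsf I,\mathsf B,\mathsf F,\mathsf S$, and a constant $\hat c$ for each $c\in\Sigma$. Let $\Sigma^+$ consist of these and $\Sigma$. Application is written by juxtaposition and associates to the left. The *combinator axioms* are

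$$\mathsf Ix\approx x,\qquad \mathsf Bxyz\approx x(yz),\qquad \mathsf Fxyz\approx xzy,\qquad \mathsf Sxyz\approx xz(yz).$$

The *currying axioms* are $\hat c\,x_1\cdots x_n\approx c(x_1,\dots,x_n)$ for $c\in\Sigma$. All these equations are regular, and $xz(yz)$ is the only nonlinear side.

A term is *applicative* if all its constructors are hidden. The currying axioms turn each term $t$ over $\Sigma^+$ into an applicative term $\hat t$. For applicative $M$ containing $x$, define $\lambda^*x.M$ by $\lambda^*x.x=\mathsf I$ and

$$
\lambda^*x.PQ=\begin{cases}
\mathsf B\,P\,(\lambda^*x.Q)&\text{if }x\text{ occurs only in }Q,\\
\mathsf F\,(\lambda^*x.P)\,Q&\text{if }x\text{ occurs only in }P,\\
\mathsf S\,(\lambda^*x.P)\,(\lambda^*x.Q)&\text{if }x\text{ occurs in both.}
\end{cases}
$$

Abstraction removes $x$ and preserves the number of occurrences of every other variable. By induction on $M$, the combinator axioms, read from left to right, rewrite

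$$(\lambda^*x.M)\,x\quad\text{to}\quad M. \tag{4}$$

If $x$ occurs once in $M$, this does not use the axiom for $\mathsf S$.

The *closure* of a regular applicative equation is obtained by abstracting all its variables on both sides, in the same order. It has no variables. By (4), the closure and the combinator axioms imply the original equation.

For a set $Y$ of variables and a new variable $v$, let $P_Y$ result from $P$ by replacing each $y\in Y$ by $yv$. Let $\mathcal G$ consist of the nontrivial closures of the following finitely many equations:

- (G1) $\hat l\approx\hat r$, for $l\approx r$ in $\mathcal C$;
- (G2) $\lambda^*v.L_Y\approx\lambda^*v.R_Y$, for each combinator axiom $L\approx R$ and each nonempty set $Y$ of its variables;
- (G3) $\mathsf B\,P\,\mathsf I\approx P$, for $P\in\{\mathsf I,\mathsf Bxy,\mathsf Fxy,\mathsf Sxy\}$.

Let $\mathcal D$ consist of $\mathcal C$, $\mathcal G$, and the combinator and currying axioms. Only $\mathsf Ix\approx x$ fails to be strongly regular. We obtain $\mathcal C^+$ from $\mathcal D$ by replacing it with the linear equations

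$$\mathsf I\,h(x_1,\dots,x_n)\approx h(x_1,\dots,x_n),\qquad h(x_1,\dots,\mathsf Ix_i,\dots,x_n)\approx h(x_1,\dots,x_n), \tag{5}$$

for all $h\in\Sigma^+$ and all argument positions $i$.

### 6.2 Stability of the extension

Write $\sim$ for equality of applicative terms modulo $\mathcal G$ and the combinator axioms. The following lemma is the argument of Curry and Rosser, included for completeness.

**Lemma 6.2 (Abstraction lemma).** If $M\sim N$ and $x$ occurs in $M$, then $\lambda^*x.M\sim\lambda^*x.N$. □

*Proof.* It suffices to treat one step, by induction on its depth. If the step is below the root, regularity ensures that the same clause of abstraction applies to $M$ and $N$. In the changed argument we use the induction hypothesis if it contains $x$, and the step itself otherwise.

A step at the root cannot use $\mathcal G$, since $M$ contains a variable. So $M=L\theta$ and $N=R\theta$ for a combinator axiom. Let $Y$ consist of the variables $y$ of the axiom such that $x$ occurs in $y\theta$. Put $y\theta'=\lambda^*x.y\theta$ for $y\in Y$, and $y\theta'=y\theta$ otherwise. For each subterm $P$ of $L$ or $R$ containing a variable of $Y$, we claim that

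$$(\lambda^*v.P_Y)\theta'\sim\lambda^*x.(P\theta).$$

For $P=y$, the left side is $\mathsf B\,(\lambda^*x.y\theta)\,\mathsf I$, and (G3) applies. For an application, both sides use the same clause of abstraction, and the claim follows by induction. Now take $P=L$ and $P=R$, and use (G2). □

*Proof of Theorem 6.1(a).* By Proposition 4.3 it suffices to consider a nontrivial consequence $l\approx r$ of $\mathcal C^+$ over $\Sigma^+$. Neither side is a variable. The equation has a proof from $\mathcal D$. Currying that proof and using (G1) gives $\hat l\sim\hat r$.

Let $X=\mathit{lin}(l)=\{x_1,\dots,x_k\}$, and put

$$M=\lambda^*x_1.\cdots\lambda^*x_k.\hat l,\qquad N=\lambda^*x_1.\cdots\lambda^*x_k.\hat r .$$

Lemma 6.2 gives $M\sim N$. With the axioms $\mathcal D$ we have

$$l\;\leadsto_X\;\hat l\;\leadsto_X\;Mx_1\cdots x_k\;\leadsto_X\;Nx_1\cdots x_k\;\leadsto_X\;\hat r\;\leadsto_X\;r .$$

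The first and last parts use the linear currying axioms. The second reverses (4) for variables that occur once, so it also uses only linear axioms. In the third, no rewritten subterm contains a variable of $X$, by regularity. The fourth is (4), and each of its steps starts from a linear side.

It remains to remove the uses of $\mathsf Ix\approx x$. If a term of this proof is a variable $y$, both its neighbours are $\mathsf Iy$, and we omit the detour. Every remaining use either occurs below a constructor or instantiates $x$ by a nonvariable term. It is therefore a step with one of the linear equations (5). This gives a safe proof from $\mathcal C^+$. □

### 6.3 Conservativity

*Proof of Theorem 6.1(b) and (c).* Call a constructor *visible* if it is not hidden, and a term visible if all its constructors are. Let $A$ be the algebra of visible total terms modulo $\mathcal C$. We embed $A$ in a model of $\mathcal D$, which is then also a model of $\mathcal C^+$.

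Let $A_0$ be the flat domain obtained by adding a least element $0$ to $A$. By the standard solution of recursive domain equations (Gunter and Scott, 1990), there is a pointed cpo

$$D\cong A_0\oplus[D\multimap D].$$

Here $\oplus$ is the sum that identifies least elements, and $[D\multimap D]$ consists of the continuous functions that preserve $0$. We identify $D$ with the right side, so that $0$ is also the constant zero function.

Interpret the application $de$ as $d(e)$ if $d$ is a function, and as $0$ if $d\in A$. Interpret a visible constructor as in $A$ when all its arguments belong to $A$, and as $0$ otherwise. These operations are continuous and strict in each argument.

Any continuous $g:D^n\to D$ that is strict in each argument has a curried form in $D$. Interpret $\mathsf I,\mathsf B,\mathsf F,\mathsf S,\hat c$ as the curried forms of the right sides of their axioms. These are strict in each argument because every variable of the axiom occurs on the right. The combinator and currying axioms then hold.

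An axiom of $\mathcal C$ holds when all its variables take values in $A$. If some variable takes a value outside $A$, both sides have value $0$, by strong regularity. So $\mathcal C$ holds in $D$.

The terms $\mathsf I$, $\mathsf BPQ$, $\mathsf FPQ$ and $\mathsf SPQ$ always denote functions. This gives (G3). Together with (4), it also shows that $\lambda^*x.M$ denotes the function sending a value of $x$ to the resulting value of $M$. Abstraction therefore preserves the validity of regular equations. Now (G1) is valid, each $L_Y\approx R_Y$ is an instance of a valid axiom, and so (G2) and all the closures in $\mathcal G$ are valid. Thus $D$ is a model of $\mathcal D$.

Assign to each variable its own class in $A$. Every visible total term then denotes its class, which proves (b).

For (c), first let $s\sqsupseteq^*_{\mathcal C}t$. Proposition 3.5(c) gives $s\sqsupseteq^*_{\mathcal C^+}t$, and stability gives $s\sqsupseteq_{\mathcal C^+}t$.

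Conversely, let $s\sqsupseteq_{\mathcal C^+}t$. By Proposition 3.5, $s^\circ=_{\mathcal C^+}t^\circ\theta$ for some $\theta$ acting only on the fresh variables of $t^\circ$. The value of $t^\circ\theta$ therefore lies in $A$. All constructors of $t^\circ$ are visible, so each $y\theta$ also has its value in $A$. Choose a visible term $y\theta'$ with that value. Then $s^\circ=_{\mathcal C}t^\circ\theta'\ge t$, and Proposition 3.5 gives $s\sqsupseteq^*_{\mathcal C}t$. □

Parts (b) and (c) concern equality and approximation between visible data. They do not assert that whole programs keep their meaning, since hidden terms are new values that program variables may take.

## 7 Conclusions

The lazy semantics of an algebraic datatype depends on its axioms as well as on their theory. A presentation captures everything that equivalent presentations can contribute exactly when its consequences have safe proofs (Theorem 3.6). The usual sets and multisets pass this test. Among list datatypes defined by finitely many regular identities that copy a variable, only three series have a presentation that passes it (Theorem 5.2). In the untyped calculus, hidden constructors always provide a stable conservative extension (Theorem 6.1).

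Two questions are left open. The proof of Theorem 5.2 deletes variables by substituting the empty list, so it does not classify nonempty lists modulo semigroup identities. The natural polymorphic type of application violates the transparency condition of ACRWL, and we do not know whether Theorem 6.1 can always be achieved with well-typed hidden constructors.

## Appendix A: Proofs

*Proof of Lemma 2.4.* If $s\sqsupseteq_{\mathcal C}t$, then $s'\to s\to t$. Since $t$ is an instance of the linear pattern $t^\circ$, we obtain $\mathit{test}(s')\to\mathit{True}$.

Conversely, $\mathit{True}$ reduces only to itself and to $\bot$. So the goal is derivable only if $\mathit{test}(s')\to\mathit{True}$. The rules are unconditional, and this reduction decomposes into single replacements in contexts. The first replacement at the root must use the rule for $\mathit{test}$, because $\bot$ cannot reduce to $\mathit{True}$.

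The preceding replacements take $s'$ to some $t^\circ\sigma$. They use only axioms, replacements by $\bot$, and the rule for $\mathit{om}$. Writing $\bot$ for $\mathit{om}$ throughout gives $s\sqsupseteq_{\mathcal C}t^\circ\sigma$. Since $t$ has no variables, $t^\circ\sigma\ge t$. □

*Proof of Lemma 3.3.* Applying $\bot_X$ to an $X$-safe step gives an instance of an axiom under a safe substitution. This proves the implication from right to left.

For the converse, decompose $s\bot_X\sqsupseteq_{\mathcal C}t$ into single replacements and use induction on their number. Initially take $u=s$. Suppose that $s\leadsto_X u$ and $u\bot_X\ge t$, and that one more replacement takes $t$ to $t'$. If it replaces a subterm by $\bot$, the same $u$ works.

Otherwise it replaces $l\sigma$ by $r\sigma$ at a position $q$, with $\sigma$ safe for $l$. The constructors of $t$ appear at the same positions in $u$. If $x$ is repeated in $l$, then $x\sigma$ is total. At each corresponding position, the subterm of $u\bot_X$ is therefore exactly $x\sigma$. It contains no $\bot$, so the subterm of $u$ is also $x\sigma$ and contains no variable of $X$.

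It follows that the subterm of $u$ at $q$ is an instance $l\theta$, with $x\theta\bot_X\ge x\sigma$ for every variable $x$ of $l$. Replacing it by $r\theta$ is an $X$-safe step. By regularity, the resulting term $u'$ satisfies $u'\bot_X\ge t'$. □

*Proof of Lemma 4.2.* Let $X=\mathit{lin}(l)$. For each variable $z$ of $l_0$, let $z\theta$ be one of the terms used for it in $l$. If $z$ is repeated in $l_0$, all those terms have the same variables, by regularity. None of them can then contain a variable of $X$. We claim that

$$l\leadsto_X l_0\theta\leadsto_X r_0\theta\leadsto_X r .$$

The first part rewrites only terms used for repeated variables, and these contain no variable of $X$.

The second part is the given safe proof, instantiated by $\theta$. In that proof, the repeated variables of an axiom side being rewritten stand for terms containing only variables repeated in $l_0$. Their instances contain no variable of $X$.

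The third part uses the assumed safe proofs of the equations $z\theta\approx b$. These are $X$-safe because no variable of $X$ is repeated in $z\theta$. □

*Proof of Proposition 4.3.* Let $\mathcal C$ be the union, and let $l=_{\mathcal C}r$. We construct a safe proof by induction on the size of $l$; Theorem 3.6 then gives stability.

If $l$ is a variable, then $r=l$. If the root of $l$ is a constructor outside all the $\Sigma_i$, no step takes place at the root. Then $r$ has the same root, and we apply the induction hypothesis to the arguments.

Suppose that the root of $l$ is in $\Sigma_i$. Call a maximal subterm that is a variable or has its root outside $\Sigma_i$ an *alien*. Throughout a proof of $l\approx r$, replace each alien by a variable naming its class modulo $\mathcal C$.

A step within an alien leaves an alien of the same class, because the axioms are strongly regular and the sets $\Sigma_j$ are disjoint. Every other step becomes a step with $\mathcal C_i$. We thus obtain a consequence $l_0\approx r_0$ of $\mathcal C_i$ over $\Sigma_i$, which has a safe proof by assumption.

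The aliens of $l$ are proper subterms, so the induction hypothesis applies to them. Lemma 4.2 now gives a safe proof of $l\approx r$. □
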